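# A local lemma for negative probabilities in probabilistic logic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buchman and Poole translate probabilistic logic programs with negation into negation-free programs with negative probabilities, and prove the translation correct for consistent programs. We ask what it produces from an *inconsistent* one. For finite ground programs, it produces the only extension of the least-model semantics that averages over rule choices and depends only on the program's conditional probability tables.

The result may have negative values, and we give two tight conditions that exclude them. Suppose every body has at most one literal, and fix a dependency graph and lower bounds on the fact probabilities. The result is a distribution for all rule probabilities exactly when Shearer's condition for the Lovász local lemma holds, in its non-strict form. For arbitrary bodies and degree at most $\Delta\ge2$, we find the largest $\kappa_\Delta$ such that positive tables, each varying by a factor of at most $\kappa_\Delta$, always give a distribution. It equals $1+(1+o(1))/(2e\Delta)$. For any fixed smaller factor, the probability of a complete model can be approximated in polynomial time. For any fixed larger factor and $\Delta\ge3$, deciding whether the result is a distribution is coNP-hard.

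*Keywords:* Negative probability; Cyclic logic programs; Inconsistency; Properness; Lovász local lemma

## 1. Introduction

Negative feedback is easy to write in a probabilistic logic program (PLP) and hard to interpret. Once a negation lies on a cycle, a random choice of rules may have several stable models or none. Buchman and Poole [4] motivate negative probabilities with such a program, in which nonconformists smoke because their friends do not. They then show that negations can be replaced by negative probabilities, provided the program is strongly consistent. The nonconformist program is not, so their theorem does not apply to it.

The translation itself, however, never tests consistency. In this paper we apply it to inconsistent programs. We ask what the output means, and when it is *proper*, that is, a probability distribution.

We first show that the output is forced by a natural invariance requirement (Theorem 1). For nonconformists who always react to their friends, it turns out to be the extremal measure of the Lovász local lemma. We prove that these nonconformists are the worst case, on every graph, among programs whose bodies have at most one literal (Theorem 2). With longer bodies the worst case changes, and the tolerable feedback is asymptotically halved. We determine the exact threshold for each degree bound (Theorem 4), and show that for degree bounds of at least 3 it is also where properness becomes hard to decide (Theorem 5).

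Buchman and Poole [4] characterized when acyclic rules give proper conditional distributions, and left the cyclic case open. In [5] they studied which distributions real and complex parameters can represent. To our knowledge, the only cyclic programs known to be proper were positive programs, translations of consistent programs, and programs fitted to a given distribution. Our conditions apply to programs of any size and allow any pattern of negation. Other approaches to cyclic negation use sets of distributions [6], renormalize [11], or divide probability among stable models [16].

Shearer [15] found the optimal form of the local lemma, and Scott and Sokal [14] related it to zeros of the independence polynomial. Our proofs borrow the Dobrushin–Shearer induction described in [14], Penrose's method of grouping subgraphs by spanning trees [13], the depth-first version of that method [7], and Weitz's device of changing one neighbor at a time [18].

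## 2. Programs

### 2.1. Rules and translations

We follow the terminology of [4]. Programs are ground, over a finite set $V$ of atoms, and a **model** is a subset of $V$. We write $S+h$ and $S-h$ for adding and removing an atom. A rule is $p: h\leftarrow body$, where the body is a conjunction of literals that does not mention $h$. A **fact** has an empty body. A **PLP-naf** has all $p\in[0,1]$ and may use negation. A **negative PLP** has all $p\le1$ and no negation.

A **deterministic program realization (DPR)** selects each rule with weight $p$ or omits it with weight $1-p$, and these weights multiply. In a negative PLP, the weight of a model is the total weight of the DPRs that have it as their least model. The program is **proper** if every model has nonnegative weight.

The **strength** of a rule is $\sigma=-\ln(1-p)$. A PLP-naf $R$ is **translatable** if its rules with negations have $p<1$. Its **translation** $R^T$ replaces a rule of strength $\sigma$, with positive body atoms $B^+$ and negated body atoms $B^-$, by the following rules, written with strengths:

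$$(-1)^{|K|}\sigma:\ h\leftarrow \bigwedge(B^+\cup K),\qquad K\subseteq B^-.$$

The **graph** of a program joins $v$ and $h$ when $v$ occurs in a rule for $h$. The program's **degree** is the maximum degree of this undirected graph.

### 2.2. Tables

The **table** of $h$ is

$$f_h(T)=1-\prod(1-p),\qquad T\subseteq V-h,$$

where the product is over the rules for $h$ whose bodies hold in $T$. Any tables with entries in $[0,1]$ come from a PLP-naf with one rule per row.

Translation preserves tables. If $B^+\subseteq T$, the strengths that apply in $T$ sum to $\sigma\sum_{K\subseteq B^-\cap T}(-1)^{|K|}$. This is $\sigma$ when the original body holds, and $0$ otherwise.

**Definition 1.** A **system** is a family $f=(f_h)_{h\in V}$ of tables with arbitrary complex entries. Define $g_f$ recursively by

$$\sum_{T\subseteq S}g_f(T)\prod_{h\in S\setminus T}\bigl(1-f_h(T)\bigr)=1\qquad(S\subseteq V),\tag{1}$$

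and put

$$\mathrm P_f(S)=g_f(S)\prod_{h\notin S}\bigl(1-f_h(S)\bigr).\tag{2}$$

Thus $g_f(S)$ is the weight of the all-true model in the **restriction** to $S$, where all other atoms are fixed to false. Triangular equations of this kind are classical for the final size of an epidemic [1].

**Proposition 1.** *A negative PLP with tables $f$ has semantics $\mathrm P_f$. Hence so does the translation of any translatable program with tables $f$.*

**Proof.** A DPR has least model $S$ exactly when its rules inside $S$ derive all of $S$, and it has no rule with body in $S$ and head outside $S$. The two conditions concern disjoint sets of rules. This gives (2), with $g_f(S)$ replaced by the weight of the first condition. Apply this formula to the rules inside any set $S$, and sum over models. The weights of the first condition then satisfy (1), which has a unique solution. □

The tables of a program are at most $1$. To prove properness it therefore suffices to show $g_f\ge0$.

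### 2.3. Eliminating an atom

Let $A_f(T,S)=\prod_{h\in S\setminus T}(1-f_h(T))$ for $T\subseteq S$, and $0$ otherwise. This matrix is unitriangular, and (1) says that $g_fA_f$ is the all-ones row.

**Lemma 1.** *Fix $c\in V$. Let $f^0,f^1$ be the systems on $V-c$ obtained by fixing $c$ to false and to true, and let $\Psi=A_{f^0}A_{f^1}^{-1}$. Let $F$ be the diagonal matrix with entries $f_c(T)$.*

*(a) For $U\subseteq V-c$, we have $g_f(U)=g_{f^0}(U)$ and*

$$g_f(U+c)=\sum_{T\subseteq U}g_{f^0}(T)\,f_c(T)\,\Psi(T,U).$$

*(b) Suppose $f'$ differs from $f$ only in the table of $c$. Listing the sets without $c$ first,*

$$A_fA_{f'}^{-1}=\begin{pmatrix}I&(F'-F)\Psi\\0&I\end{pmatrix}.$$

**Proof.** We have

$$A_f=\begin{pmatrix}A_{f^0}&(I-F)A_{f^0}\\0&A_{f^1}\end{pmatrix},\qquad 
A_f^{-1}=\begin{pmatrix}A_{f^0}^{-1}&-A_{f^0}^{-1}(I-F)\Psi\\0&A_{f^1}^{-1}\end{pmatrix}.$$

Both parts follow by multiplication, using $g_{f^0}\Psi=g_{f^1}$ for (a). □

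We use three consequences repeatedly.

1. **Linearity.** For $c\in S$, $g_f(S)$ is linear in the table $f_c$. For $c\notin S$, it does not depend on $f_c$.
2. **Certain atoms.** If $f_c=1$ on all subsets of $U$, then $g_f(U+c)=g_{f^1}(U)$.
3. **Factorization.** If the atoms split into groups whose tables do not depend on other groups, then $A_f$ and $g_f$ are Kronecker products over the groups.

## 3. Motivating the translation of inconsistent programs

### 3.1. The translation gives the only table-invariant semantics

An **averaging semantics** assigns to each deterministic program $D$ a real function $w_D$ on models. When $D$ has no negations, $w_D$ must be the point mass on the least model. A PLP-naf is assigned the expectation of $w_D$ over its DPRs.

The semantics is **table-invariant** if programs with equal tables receive equal functions. For example, splitting $p:h$ into the cases $p:h\leftarrow a$ and $p:h\leftarrow\neg a$ must have no effect.

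**Theorem 1.** *There is exactly one table-invariant averaging semantics, and it assigns $\mathrm P_f$ to a program with tables $f$. Each $w_D$ is integer-valued, sums to $1$, and equals $1$ on every stable model of $D$.*

**Proof.** For uniqueness, represent $f$ with one rule per row. The weight of each model is then a polynomial in the entries of $f$. By Proposition 1 it agrees with the polynomial $\mathrm P_f$ on the tables of negation-free programs with positive strengths. These tables include an open set, because $-\ln(1-f_h(T))=\sum_{B\subseteq T}\sigma_{h,B}$ is an invertible linear map of the strengths. So the polynomials are equal.

For existence, let $w_D$ be (2) applied to the $0/1$ tables of $D$. By linearity, $\mathrm P_f$ is affine in each table. The tables of a random DPR are independent and have means $f_h$, so the expectation of $w_D$ is $\mathrm P_f$.

Integrality and total weight $1$ follow from (1). Let $S$ be stable, and list its atoms in an order in which the reduct derives them. In the restriction to $S$, each is a certain atom once its predecessors are fixed to true. Hence $g(S)=1$. No rule with head outside $S$ applies in $S$, so $w_D(S)=1$. □

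**Example 1.** The program $\{a\leftarrow\neg b,\ b\leftarrow\neg a\}$ gives weight $1$ to each of $\{a\}$ and $\{b\}$, and weight $-1$ to $\{a,b\}$.

Any DPR with two stable models must contribute a negative weight. Properness asks whether the other DPRs make up for it.

### 3.2. Nonconformists

**Example 2.** The nonconformist program of [4, Section 3] has the fact $0.3:smokes(X)$ and the rule

$$0.2:\ smokes(X)\leftarrow nonconformist(X)\wedge friends(X,Y)\wedge\neg smokes(Y).$$

Friendship and nonconformity do not depend on smoking. With positive probability, five people are all nonconformists and their mutual friendships form a star.

Apply Lemma 1(a) at the center. Each leaf contributes the factor $0.44$ to $g_{f^0}(T)\Psi(T,U)$ if it is in $T$, and $0.3-0.44$ otherwise. The center has table $1-0.7\cdot0.8^{4-|T|}$. So the weight of everyone smoking is

$$0.3^4-0.7\,(0.44-0.14\cdot0.8)^4\approx-2.0\cdot10^{-6}.$$

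The translation of that program is therefore improper for a population of five.

When the negated rules are deterministic, we can solve every friendship graph. Let $G$ be a graph on $V$, and let $x\in[0,1]^V$. Write $\Gamma(h)$ for the neighbors of $h$, and $\Gamma[I]$ for $I$ together with its neighbors. Put $x^I=\prod_{h\in I}x_h$ and

$$Z(W)=\sum_{I\subseteq W\text{ independent}}(-1)^{|I|}x^I.$$

**Proposition 2.** *Consider the facts $(1-x_h):h$ and the rules $h\leftarrow\neg v$ for $v\in\Gamma(h)$. Then $\mathrm P_f(V\setminus I)=x^I Z(V\setminus\Gamma[I])$ if $I$ is independent, and $\mathrm P_f(V\setminus I)=0$ otherwise.*

**Proof.** Let $S^\circ=\{h\in S:\Gamma(h)\subseteq S\}$. In (1), the coefficient of $g_f(S\setminus I)$ is $x^I$ if $I$ is an independent subset of $S^\circ$, and $0$ otherwise. In the first case $(S\setminus I)^\circ=S^\circ\setminus\Gamma[I]$. Summing over independent subsets $I,J$ of $S^\circ$,

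$$\sum_I x^IZ(S^\circ\setminus\Gamma[I])=\sum_Jx^J\sum_{I\subseteq J}(-1)^{|J\setminus I|}=1.$$

Hence $g_f(S)=Z(S^\circ)$, and (2) gives the claim. □

This is **Shearer's measure** [15]. Shearer used it to show that all families of events with probabilities $x$ and dependency graph $G$ can be avoided with positive probability exactly when $Z(W)>0$ for every $W$.

## 4. Programs with single-literal bodies

Let $\mathcal L(G,x)$ be the class of PLPs-naf in which:

- every body has at most one literal, whose atom is a neighbor of the head in $G$; and
- every atom $h$ has a fact of probability at least $1-x_h$.

Influences may be positive or negative, one-way or mutual, and have any probabilities.

**Theorem 2.** *$\mathrm P_f\ge0$ for every program in $\mathcal L(G,x)$ if and only if $Z(W)\ge0$ for every $W\subseteq V$. In that case $g_f(S)\ge Z(S)$ for all $S$. The equivalence also holds for the translatable programs in the class.*

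The weights are not known in advance to be probabilities, so Shearer's theorem cannot be applied to them. We compare two expansions instead. For nonempty $C\subseteq V$, define

$$t(C)=(-1)^{|C|-1}\sum_{H}(-1)^{|H|},$$

where $H$ ranges over the edge sets of connected spanning subgraphs of $G[C]$.

**Lemma 2.** *Let $E_1,E_2$ be disjoint sets of arcs, each arc joining two $G$-neighbors in $C$. Then*

$$\Biggl|\sum_{\substack{J\subseteq E_2\\ (C,\,E_1\cup J)\text{ strongly connected}}}(-1)^{|J|}\Biggr|\le t(C).$$

The proof is in Appendix A.1. Related alternating sums appear in the chromatic polynomial of a digraph [8].

**Proof of Theorem 2.** Suppose $Z(W)<0$. Use Proposition 2 with $x$ replaced by $0$ outside $W$. Then $\mathrm P_f(V)=Z(W)<0$. This persists when the probabilities of the negated rules are lowered slightly, which makes the program translatable.

For the converse, we may assume that all $Z(W)>0$. Indeed, replacing $x$ by $sx$, for $0<s<1$, replaces $Z(W)$ by

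$$\sum_{U\subseteq W}s^{|U|}(1-s)^{|W\setminus U|}Z(U)>0.$$

Adding facts of probability $1-s$ moves a program into $\mathcal L(G,sx)$, and we can let $s\to1$. Restrictions also stay in the class, so it suffices to prove $g_f(V)\ge Z(V)$.

*Step 1: an expansion.* The tables have the form

$$1-f_h(T)=y_h\prod_{v\in T}a_{vh}\prod_{v\notin T+h}b_{vh},$$

where $0\le y_h\le x_h$ and $a_{vh},b_{vh}\in[0,1]$. For non-neighbors, $a_{vh}=b_{vh}=1$.

Suppose all $b_{vh}>0$. The same tables belong to the negative PLP in which the fact $h$ is omitted with weight $y_h\prod_vb_{vh}$, and the rule $h\leftarrow v$ is omitted with weight $a_{vh}/b_{vh}$. View a selected rule $h\leftarrow v$ as an arc $(v,h)$.

Call a nonempty set *dead* if it is strongly connected, has no entering arc, and contains no selected fact. A DPR derives all atoms exactly when no set is dead. Distinct dead sets are disjoint, and whether $C$ is dead depends only on rules with heads in $C$. Inclusion–exclusion gives $g_f(V)=\Xi(V)$, where

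$$\Xi(W)=\sum_{\mathcal C}\prod_{C\in\mathcal C}\bigl(-w(C)\bigr).\tag{3}$$

Here $\mathcal C$ ranges over families of disjoint nonempty subsets of $W$, and $w(C)$ is the weight of $C$ being dead:

$$w(C)=y^C\sum_{H}\ \prod_{(v,h)\in H}(b_{vh}-a_{vh})\prod_{\substack{(v,h)\notin H\\ h\in C}}a_{vh}.$$

The sum is over strongly connected arc sets $H$ on $C$. By continuity, $g_f(V)=\Xi(V)$ also holds when some $b_{vh}=0$.

*Step 2: bounding the weights.* We claim $|w(C)|\le x^Ct(C)$. Since $w(C)$ is affine in each parameter, it suffices to consider $a_{vh},b_{vh}\in\{0,1\}$. Arcs from outside $C$ contribute a factor $0$ or $1$. For an arc inside $C$, there are four cases:

- $(a,b)=(0,0)$ makes the sum zero;
- $(1,1)$ excludes the arc;
- $(0,1)$ forces the arc, with factor $1$;
- $(1,0)$ makes the arc optional, with factor $-1$ when present.

Lemma 2 gives the claim.

*Step 3: comparison.* The indicator that $U$ is independent is $\sum_{H\subseteq E(G[U])}(-1)^{|H|}$. Substitute this into $Z$ and group by connected components. This shows that $Z$ is (3) with $w(C)$ replaced by $x^Ct(C)$.

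We prove by induction on $|W|$ that $\Xi(W)/\Xi(W-v)\ge Z(W)/Z(W-v)>0$ for $v\in W$. We have

$$\frac{\Xi(W)}{\Xi(W-v)}=1-\sum_{v\in C\subseteq W}w(C)\frac{\Xi(W\setminus C)}{\Xi(W-v)}\ \ge\ 1-\sum_{v\in C\subseteq W}x^Ct(C)\frac{Z(W\setminus C)}{Z(W-v)}=\frac{Z(W)}{Z(W-v)}.$$

The inequality uses Step 2, and the induction hypothesis once for each atom of $C-v$. Multiplying these ratios gives $\Xi(V)\ge Z(V)$. □

## 5. General programs

### 5.1. A local lemma

By linearity, multiplying a table by a positive constant does not change the signs of $g_f$. We can therefore center every table at $1$.

Fix numbers $\theta_h\in[0,1)$ and $\delta_{vh}\ge0$. A complex system on a subset of $V$ is **admissible** if it always satisfies

$$|f_h(T)-1|\le\theta_h,\qquad |f_h(T+v)-f_h(T)|\le\delta_{vh}.$$

Admissibility is preserved by fixing an atom, and by combining tables from admissible systems on the same set. For $v\in S$, define recursively

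$$N(S,v)=\prod_{\substack{h\in S-v\\ \delta_{vh}>0}}\left(1+\frac{2\delta_{vh}\,N(S-v,h)}{1-\theta_h\,N(S-v,h)}\right).\tag{4}$$

A factor is $\infty$ unless $N(S-v,h)$ is finite and the denominator is positive.

**Theorem 3.** *Suppose $V$ has an ordering $h_1,\dots,h_n$ such that, for every $i$, $N_i=N(\{h_1,\dots,h_i\},h_i)$ is finite and $\theta_{h_i}N_i<1$. Then $g_f(S)\ne0$ for every admissible $f$ and every $S$. If $f$ is also real, then $g_f(S)>0$.*

**Proof.** Call a set *safe* if $g_f$ has no zero entry for any admissible system on it. Subsets of safe sets are safe, since a system can be extended by constant tables.

On a safe set, $M_f=\operatorname{diag}(g_f)A_f$ is invertible, and its columns sum to $1$ by (1). Define

$$Q(f,f')=M_fM_{f'}^{-1}.$$

Its columns also sum to $1$, and $Q(f,f')Q(f',f'')=Q(f,f'')$. Let $\|\cdot\|$ be the largest absolute column sum, which is a submultiplicative norm.

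For an atom $c$, write $Q_c=Q(f^0,f^1)$. If the atoms other than $c$ form a safe set, Lemma 1(a) becomes

$$g_f(U+c)=g_{f^1}(U)\sum_TQ_c(T,U)f_c(T).\tag{5}$$

Now let $f,f'$ be admissible systems on a safe set that differ only at $c$. By Lemma 1(b), the columns of $Q(f,f')$ indexed by sets without $c$ are unit vectors. In column $U+c$, the entry in a row $T\not\ni c$ is

$$\frac{Q_c(T,U)\,\bigl(f'_c(T)-f_c(T)\bigr)}{\sum_{T'}Q_c(T',U)\,f'_c(T')}.\tag{6}$$

The only other entry of that column that can be nonzero is on the diagonal.

*Claim: if $S-v$ is safe and $f$ is admissible on $S$, then $\|Q_v\|\le N(S,v)$.*

We use induction on $|S|$, and may assume that $N(S,v)$ is finite. Pass from $f^0$ to $f^1$ by changing one table at a time. Only tables with $\delta_{vh}>0$ change, and $Q_v$ is the product of the matrices for these steps.

Consider the step at $h$, which is between two admissible systems on $S-v$. By induction, their common matrix $Q_h$ has norm at most $N'=N(S-v,h)$. The denominator in (6) therefore has modulus at least $1-\theta_hN'$. In each column, the entries (6) have total modulus at most

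$$r=\frac{\delta_{vh}N'}{1-\theta_hN'}.$$

The column sums to $1$, so its diagonal entry has modulus at most $1+r$. The step has norm at most $1+2r$, and multiplying over the steps proves the claim.

If $\{h_1,\dots,h_{i-1}\}$ is safe, the claim shows that the sum in (5), for $c=h_i$, is within $\theta_{h_i}N_i<1$ of $1$. So $\{h_1,\dots,h_i\}$ is safe, and by induction so is $V$.

Finally, the real admissible systems form a convex set. It contains $f\equiv1$, for which $g_f\equiv1$. Positivity follows by continuity. □

A program has **spread** at most $\kappa$ if its tables are positive and $\max f_h\le\kappa\min f_h$ for every $h$. Dividing each table by the midpoint of its range then gives $|f_h-1|\le(\kappa-1)/(\kappa+1)$. Our first consequence needs no degree bound.

**Corollary 1.** *A negative PLP of spread at most $9/7$ is proper if, for every atom $v$,*

$$\sum_{h\ne v}\frac{\max_T|f_h(T+v)-f_h(T)|}{\min f_h}\le\frac18.$$

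**Proof.** After centering, we can take $\theta_h=1/8$ and $\sum_h\delta_{vh}\le1/8$. If all the values $N(S-v,h)$ are at most $2$, then (4) is at most $\exp(\frac{16}3\sum_h\delta_{vh})\le e^{2/3}<2$. So Theorem 3 applies. □

**Example 3.** Consider $\{p_1:a(X),\ p_2:a(X)\leftarrow a(Y)\}$ with $0<p_1<1$. No fixed $p_2<0$ is proper for all populations [4, proof of Proposition 1]. For a population of $n$, however, every $p_2\in[-p_1/(10n),0]$ is proper. Each true atom lowers a table by at most $(1-p_1)e^{p_1/10}|p_2|\le|p_2|$. The entries therefore lie in $[0.9p_1,p_1]$, and the sum in Corollary 1 is at most $1/9$.

### 5.2. Parity tables are the worst case on trees

When $\delta_{vh}=2\theta_h$, the corresponding factor of (4) is $\Phi(\theta_hN(S-v,h))$, where

$$\Phi(u)=\frac{1+3u}{1-u}.$$

Let $G$ be a rooted tree. Define $N_h=\prod_c\Phi(\theta_cN_c)$, the product being over the children of $h$. Let $s_v(T)$ be $1$ if $v\in T$, and $-1$ otherwise. The **parity system** on $G$ is

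$$f_h(T)=1-\theta_h\prod_{v\in\Gamma(h)}s_v(T).$$

**Proposition 3.** *Suppose $\theta_hN_h<1$ for every $h$ other than the root $r$.*

*(a) If $\theta_rN_r\le1$, then $g_f\ge0$ for every real system in which $f_h$ depends only on $\Gamma(h)$ and $|f_h-1|\le\theta_h$.*

*(b) The parity system has $g_f(V)=\prod_h(1-\theta_hN_h)$.*

**Proof.** For (a), take $\delta_{vh}=2\theta_h$ on edges and $0$ elsewhere, and order children before parents. The numbers in Theorem 3 are then the $N_h$. The case $\theta_rN_r=1$ follows by continuity. The same ordering shows that the subtree $V_c$ of any non-root $c$ is safe.

For (b), let $e^0,e^1$ be the systems on $V_c$ with the parent of $c$ fixed to false and to true. For the root, put $e^1=f$. We prove, from the leaves upwards, that

$$g_{e^1}(V_c)=\prod_{h\in V_c}(1-\theta_hN_h),\qquad \sum_TQ(e^0,e^1)(T,V_c)\,s_c(T)=\Phi(\theta_cN_c).$$

The second identity is claimed only for $c\ne r$.

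Let $\pi$ be the product of the $s_v$ over the children of $c$. The table of $c$ is $1+\theta_c\pi$ in $e^0$ and $1-\theta_c\pi$ in $e^1$. By factorization, column $V_c-c$ of $Q_c$ is the product of the children's columns. By induction, $\sum_TQ_c(T,V_c-c)\pi(T)=N_c$.

The first identity now follows from (5). By (6), the rows without $c$ have total weight $-2\theta_cN_c/(1-\theta_cN_c)$. The second sum is therefore $1+4\theta_cN_c/(1-\theta_cN_c)=\Phi(\theta_cN_c)$. □

### 5.3. The exact threshold for bounded degree

For $\Delta\ge2$, put $d=\Delta-1$ and

$$\vartheta_\Delta=\max_{L\ge1}\frac{L-1}{(L+3)L^{d}},\qquad \kappa_\Delta=\frac{1+\vartheta_\Delta}{1-\vartheta_\Delta}.$$

The maximizer solves $d(L-1)(L+3)=4L$, so it lies in $(1,3]$ and equals $1+1/d+O(d^{-2})$. Hence

$$\kappa_2=\frac54,\qquad\kappa_3=\frac{7+3\sqrt3}{11},\qquad\kappa_\Delta=1+\frac{1+o(1)}{2e\Delta}.$$

**Theorem 4.** *Let $\Delta\ge2$.*

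*(a) Every PLP-naf or negative PLP of degree at most $\Delta$ and spread at most $\kappa_\Delta$ has $\mathrm P_f\ge0$.*

*(b) For every $\kappa>\kappa_\Delta$, some translatable program of degree at most $\Delta$ and spread at most $\kappa$ has an improper translation. Its graph can be taken to be a tree.*

**Proof.** For (a), let $L$ be the maximizer and take $\theta<\vartheta_\Delta$. Put $\theta_h=\theta$, with $\delta_{vh}=2\theta$ on edges and $0$ elsewhere. We show by induction that $N(S,v)\le L^k$ when $v$ has $k$ neighbors in $S$.

Each such neighbor $h$ has at most $d$ neighbors in $S-v$. Thus $\theta N(S-v,h)\le\theta L^d<(L-1)/(L+3)$, and its factor in (4) is at most $\Phi\bigl(\frac{L-1}{L+3}\bigr)=L$. This completes the induction. Since $L\le3$,

$$\theta N(S,v)\le\theta L^{d+1}<\frac{L(L-1)}{L+3}\le1.$$

Theorem 3 applies with any ordering. Continuity gives $g_f\ge0$ at $\theta=\vartheta_\Delta$.

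For (b), choose $\vartheta_\Delta<\theta<\theta^*\le(\kappa-1)/(\kappa+1)$. Let $n_0=1$, and let $n_{j+1}=\Phi(\theta n_j)^d$ as long as $\theta n_j<1$. The sequence increases. If it never stopped, it would have a finite limit $n_\infty$. We would have $\theta n_\infty<1$, because $\Phi$ is unbounded near $1$. Then $L'=\Phi(\theta n_\infty)$ would satisfy $\theta L'^d=(L'-1)/(L'+3)$, contradicting $\theta>\vartheta_\Delta$.

So the sequence stops at some $j$ with $\theta n_j\ge1$. Take the parity system on the complete $d$-ary tree of height $j$, with parameter $\theta^*$ at the root and $\theta$ elsewhere. By Proposition 3(b), $g_f(V)<0$. Halving the tables puts their entries in $(0,1)$ and preserves this sign. One rule per assignment to the neighbors gives the program. □

The induction in (a) also works if each atom occurs in the rules of at most $\Delta-1$ other atoms, since (4) then has at most $d$ factors. In that case the bodies may be arbitrarily long.

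We can now compare the two settings. Suppose every atom has a fact of probability at least $1-x$, so that all table entries lie in $[1-x,1]$. The table gives the largest $x$ that guarantees $\mathrm P_f\ge0$ for degree at most $\Delta$.

| Bodies | Largest $x$ | $\Delta=2$ | $\Delta=3$ | $\Delta=4$ | $\Delta\to\infty$ |
|---|---|---|---|---|---|
| At most one literal | $(\Delta-1)^{\Delta-1}/\Delta^\Delta$ | $1/4$ | $0.148$ | $0.105$ | $\sim 1/(e\Delta)$ |
| Arbitrary | $1-1/\kappa_\Delta$ | $1/5$ | $0.098$ | $0.064$ | $\sim 1/(2e\Delta)$ |

The first row combines Theorem 2 with Shearer's value [15] for the largest $x$ at which $Z$ is nonnegative on all such graphs. The second is Theorem 4, with the parity tables rescaled to lie in $[1-x,1)$.

## 6. Computation on the two sides of the threshold

Probabilities in this section are rational and written in binary. For bounded degree, translation takes polynomial time.

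**Theorem 5.** *Fix $\Delta\ge3$ and $\kappa>\kappa_\Delta$. It is coNP-hard to decide whether a translatable program of degree at most $\Delta$ and spread at most $\kappa$ has a proper translation.*

At $\kappa_\Delta$ the answer is always yes, so the problem passes directly from trivial to hard. Kratochvíl, Savický and Tuza [10] found a similar jump for satisfiability with bounded occurrences.

**Theorem 6.** *Fix $\Delta\ge2$ and $1\le\kappa<\kappa_\Delta$. Given a program of degree at most $\Delta$ and spread at most $\kappa$, a model $S$, and $\varepsilon\in(0,1)$, one can compute $\mathrm P_f(S)$ within relative error $\varepsilon$ deterministically, in time polynomial in the input size and $1/\varepsilon$.*

Theorem 6 combines the complex form of Theorem 3 with the interpolation method of Barvinok [2] and of Patel and Regts [12]. Both proofs are in Appendix A.

## 7. Conclusions

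The translation of negations into negative probabilities has a meaning for inconsistent programs: it computes the only averaging semantics that respects their tables. For monotone tables in $[0,1]$, the same equations describe the general threshold model of Kempe, Kleinberg and Tardos [9]. Our results measure how far monotonicity can be dropped before the equations cease to define a distribution.

For single-literal bodies the answer is Shearer's condition, graph by graph. For arbitrary bodies of bounded degree it is the threshold $\kappa_\Delta$, set by parity tables on trees. Both conditions are tight for classes of programs, and an individual program may violate them and still be proper. By Theorem 5, individual properness has no polynomial-time test unless P = NP.

One open problem is whether models can be sampled efficiently for every spread below $\kappa_\Delta$. Another is whether Theorem 6 extends from complete models to arbitrary partial observations.

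## Appendix A

### A.1. Proof of Lemma 2

A path in a rooted tree is *vertical* if it runs from a vertex towards the root. We allow the empty path.

**Lemma 3.** *Let $Y$ be a set of vertices of a rooted tree, and let $I_1,\dots,I_m$ be vertical paths. The sum of $(-1)^{|J|}$, over the sets $J\subseteq\{1,\dots,m\}$ with $Y\subseteq\bigcup_{j\in J}I_j$, is $0$, $1$ or $-1$.*

**Proof.** We use induction on $|Y|$. If $Y$ is empty, the sum is $0$ or $1$. Otherwise let $w$ be a deepest vertex of $Y$. If no path contains $w$, the sum is $0$.

The paths through $w$ have nested intersections with $Y$. Let $I_k$ have the smallest. Covers that use another path through $w$ cancel in pairs, by adding or removing $k$. The remaining covers use $I_k$ and no other path through $w$. Their sum is the negative of the sum for $Y\setminus I_k$ and the paths avoiding $w$. □

**Proof of Lemma 2.** Fix $r\in C$. Deleting $r$ from a connected spanning subgraph of $G[C]$ leaves components, each joined to $r$ by a nonempty set of edges. For each component, the signs of these edge sets sum to $-1$. Therefore

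$$t(C)=\sum_{\mathcal B}\prod_{B\in\mathcal B}t(B),\tag{7}$$

where $\mathcal B$ ranges over the partitions of $C-r$ whose blocks all meet $\Gamma(r)$. In particular, $t\ge0$.

Order the arcs leaving each vertex, with those of $E_1$ first. For a strongly connected $H\subseteq E_1\cup E_2$, run depth-first search from $r$. The search considers the arcs of $E_1\cup E_2$ in this order, and follows an arc if it belongs to $H$ and its target is unvisited.

For a resulting tree $\tau$, let $X_\tau$ be the set of arcs whose targets are already visited when they are considered in the search of $\tau$ itself. The search of $H$ gives $\tau$ exactly when $\tau\subseteq H\subseteq\tau\cup X_\tau$. We group the terms $H=E_1\cup J$ by their trees. A tree contributes nothing unless $E_1\subseteq\tau\cup X_\tau$.

*Each tree contributes $0$ or $\pm1$.* Let $\tau_w$ be the vertex set of the subtree at $w$. An arc *covers* $w$ if it leaves $\tau_w$. The vertices covered by one arc form a vertical path, and tree arcs cover nothing.

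A set $H$ between $\tau$ and $\tau\cup X_\tau$ is strongly connected exactly when it covers every $w\ne r$. Necessity is clear. For sufficiency, an arc of $X_\tau$ that leaves $\tau_w$ ends at a vertex visited before $w$. Every $w\ne r$ then reaches an earlier vertex, and hence reaches $r$. Now apply Lemma 3 to the arcs of $E_2\cap X_\tau$ and the non-root vertices not covered by $E_1$.

*At most $t(C)$ trees contribute.* If an arc of $E_2\cap X_\tau$ goes from a vertex to a descendant, it covers nothing, and the terms with and without it cancel.

Let $\tau$ have a nonzero contribution, let $(v,c)\in\tau$, and put $B=\tau_c$. An arc from $v$ into $B$ that precedes $(v,c)$ is outside $\tau\cup X_\tau$, so it is not in $E_1$. One that follows $(v,c)$ is in $X_\tau$, so it is not in $E_2$. Thus $(v,c)$ is the first $E_1$-arc from $v$ into $B$ if there is one, and otherwise the last $E_2$-arc from $v$ into $B$.

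In either case $c$ is determined by $v$ and $B$. A tree with this property is specified by partitioning $C-r$ into blocks that meet $\Gamma(r)$, and choosing in each block a tree with the same property and a prescribed root. By (7) and induction, there are at most $t(C)$ such trees. □

### A.2. Proof of Theorem 5

**Proof.** Satisfiability is NP-complete for clauses of at most three literals, with each variable in at most three clauses [17]. Given such a formula with $m$ clauses, we construct a program whose translation is improper exactly when the formula is satisfiable. Fix rationals

$$0<\eta<\vartheta_\Delta<\theta<\theta^*\le\frac{\kappa-1}{\kappa+1}.$$

*The tree.* Let $k\ge1$ be least with $d^k\ge m$. Build a complete $d$-ary tree upwards from its leaves, with parameter $\eta$ at heights below $k$ and $\theta$ from height $k$ on. Put the root at the first height, at least $k$, where the value $N$ of Section 5.2 satisfies $\theta N\ge1$.

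By the proof of Theorem 4(a), all vertices below height $k$ satisfy $\eta N_h<1$. By the proof of Theorem 4(b) and monotonicity, the root has height $k+O(1)$. So the tree has $O(m)$ vertices.

Let $N$ be the root's value. Let $N'<N$ be its value when the parameter of one leaf is lowered to $\eta(1-\eta)$. By symmetry, the choice of leaf does not matter. Give the root the parameter $\theta_r=\min(\theta^*,1/N')$. Then

$$\theta_rN'\le1<\theta_rN.\tag{8}$$

These numbers are rationals with $O(m)$ bits.

*The clauses.* Start from the parity system. Add an atom with constant table $1$ for each variable. Assign each clause $\lambda_1\vee\lambda_2\vee\lambda_3$ its own leaf $\ell$, treating missing literals as false. Let $u$ be the parent of $\ell$. Add an atom $a$, and set

$$f_a(T)=1-\eta\,[\ell\notin T,\text{ and }\lambda_2,\lambda_3\text{ are false in }T],$$

$$f_\ell(T)=1-\eta\,s_u(T)\,[a\in T,\text{ or }\lambda_1\text{ is true in }T].$$

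Brackets denote indicators. The graph has degree at most $\Delta$, and the spread is at most $\kappa$. After halving, all entries lie in $(0,1)$ and define a translatable program. By (2), its translation is improper exactly when $g_f(S)<0$ for some $S$.

*Eliminating the added atoms.* Restrict to $S$. The variable atoms in $S$ are certain and can be fixed to true, so $S$ determines an assignment. For each clause, $f_a$ now equals $1$ when $\ell$ is true and some $\beta$ when $\ell$ is false. Here $\beta=1$ if $\lambda_2\vee\lambda_3$ holds, and $\beta=1-\eta$ otherwise.

If $a\in S$ and $\ell\notin S$, then $a$ contributes the positive factor $\beta$. If both are in $S$, apply Lemma 1(a) at $a$, with $U$ the set of remaining atoms. The systems $f^0,f^1$ differ only at $\ell$. By Lemma 1(b), the only term with $\ell\in T$ is $T=U$, and $\Psi(U,U)=1$. Since $g_{f^0}\Psi=g_{f^1}$,

$$g_f(U+a)=(1-\beta)g_{f^0}(U)+\beta g_{f^1}(U).$$

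By linearity, eliminating $a$ replaces the table of $\ell$ by $(1-\beta)f^0_\ell+\beta f^1_\ell$.

It follows that $g_f(S)$ is a positive multiple of $g_{\tilde f}(\tilde S)$. Here $\tilde S$ is the set of tree vertices in $S$, and $\tilde f$ is the parity system with the following parameter at each clause leaf:

- $\eta$, if $\lambda_1$ holds;
- $\eta\beta$, if $\lambda_1$ fails and $a\in S$;
- $0$, otherwise.

If the assignment falsifies a clause, that clause's leaf has parameter at most $\eta(1-\eta)$. Then $g_f(S)\ge0$ by (8) and Proposition 3(a).

If some assignment satisfies the formula, let $S$ contain all atoms except its false variables. Every leaf then has parameter $\eta$, and $g_f(S)<0$ by (8) and Proposition 3(b). □

### A.3. Proof of Theorem 6

**Proof.** By (2) and linearity, it suffices to approximate $g_f(S)$ for centered tables $f_h=1+\xi_h$. These satisfy $|\xi_h|\le\theta$ for a fixed $\theta<\vartheta_\Delta$. Choose $\rho>1$ with $\rho\theta<\vartheta_\Delta$, and let $n=|S|$.

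The polynomial $q(z)=g_{1+z\xi}(S)$ has degree at most $n$, and $q(0)=1$. By Theorem 3 and the estimate in the proof of Theorem 4(a), it has no zero with $|z|\le\rho$. Factoring $q$ shows that truncating the Taylor series of $\ln q$ after order $k$ causes an error of at most $n\rho^{-k}/(\rho-1)$ at $z=1$. So $k=O(\log(n/\varepsilon))$ terms suffice.

For $W\subseteq S$, define $q_W$ by replacing $\xi_h$ with $0$ outside $W$. The atoms of $S\setminus W$ are then certain, so $q_W$ can be computed from (1) on $W$ alone. Put

$$b_U=\sum_{W\subseteq U}(-1)^{|U\setminus W|}\ln q_W,\qquad\text{so that}\qquad\ln q=\sum_{U\subseteq S}b_U.$$

By factorization, $b_U=0$ when $U$ is disconnected. If each atom is given its own variable $z_h$, then $b_U$ vanishes whenever $z_h=0$ for some $h\in U$. Hence $z^{|U|}$ divides $b_U$.

Only connected sets of size at most $k$ therefore contribute to the required coefficients. They can be listed in time $\mathrm{poly}(n)\,\Delta^{O(k)}$ [3,12], and each needs $2^{O(k)}$ operations on rationals of polynomial length. □
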